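# More labels cannot reconcile Gaussian experts with the prior in surjective multimodal data

Claude

*Autonomous unpublished manuscript*

## Abstract

In surjective multimodal data, one label describes many datapoints, and a multimodal variational autoencoder (VAE) typically encodes this label with one Gaussian expert. Previous work observed that the experts of different labels overlap and attributed the problem to having only two labels. We ask whether more labels would help, and compute how much ELBO a model must give up to reduce the overlap to $\varepsilon$. As $\varepsilon\to0$, the loss is $\frac12\log\log(1/\varepsilon)$ plus a constant, which we characterize uniformly in the number of labels $C$ and the latent dimension $d$. In this limit, no number of labels saves more than $0.033$ nats over two labels. For isotropic experts, more labels can even be harmful: when $C$ and $d$ are large, the loss grows like $\sqrt{\min(d,\log C)}$, and we find its leading constant.

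## 1 Introduction

Class labels are a common modality in multimodal data. To generate an image from a label, a multimodal VAE samples a latent variable from the label's marginal posterior, or *expert*, and decodes it [Wu and Goodman, 2018, Shi et al., 2019]. The experts should be distinguishable, so that the image has the requested class. Together, they should also fit the prior.

Wolff et al. [2022] show that mixture-of-experts VAEs can disregard variation in such surjective data. In their App. B, they report a second problem, which affects the product-of-experts MVAE: its label experts overlap. They suggest that the overlap serves to fit the prior, and they suspect that the underlying cause is their dataset's having just two labels. We examine this explanation.

Earlier theory does not settle the matter. Unrestricted experts face no conflict, because they can be restrictions of the prior to an equiprobable partition [Rezende and Viola, 2018]. For continuous data, Gaussian encoders need not cause an ELBO gap [Dai and Wipf, 2019]. One might therefore expect the conflict to fade as labels become numerous. The gap studied by Daunhawer et al. [2022] has a different origin, namely the reconstruction of unobserved modalities. The closest quantitative work concerns channel codes, which correspond to experts with a common isotropic covariance. There, Polyanskiy and Verdú [2014] bound the mismatch with the prior from above for good codes at a fixed signal-to-noise ratio.

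We will give matching upper and lower bounds when every expert chooses its own mean and covariance. They show that the conflict at small overlap comes from the Gaussian form of the experts and persists for every number of labels.

## 2 Method

Let the label $c$ be uniform on $\{1,\dots,C\}$ with $C\ge2$. We consider the prior $p=\mathcal N(0,I_d)$, nondegenerate experts $q_c=\mathcal N(m_c,\Sigma_c)$, and their average $\bar q$. Unless stated otherwise, expectations refer to $c$ and $g\sim q_c$. We write $K_c=\mathrm{KL}(q_c\|p)$, and $\varphi,\Phi$ for the standard normal density and distribution function.

Let $A_1,\dots,A_C$ be the decision regions of the Bayes classifier of $c$ from $g$. The *overlap* is its error, $1-\frac1C\sum_cq_c(A_c)$. Whatever the decoder, no classifier recovers the label from a generated image with a smaller error.

The label's ELBO is largest when the label decoder is the Bayes posterior. A standard decomposition [Hoffman and Johnson, 2016] gives

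$$
\max_{p_\theta(c|g)}\ \mathbb E\big[\log p_\theta(c|g)-K_c\big]=-\log C-D,
$$

$$
D=\mathrm{KL}(\bar q\|p)=\frac1C\sum_cK_c-\log C+H(c|g).\tag{1}
$$

We call $D$ the *gap*. The MVAE objective is a sum of ELBOs that includes this one, so it falls short of the corresponding sum of data log-likelihoods by at least $D$. Define

$$
\Delta_{C,d}(\varepsilon)=\inf\{D:\ \text{overlap}\le\varepsilon\},
$$

and let $\Delta^{\rm iso}_{C,d}(\varepsilon)$ be the same infimum over isotropic experts, $\Sigma_c=s_cI$.

Put $U=\log\frac{q_c(g)}{Cp(g)}$, so that $U\le\log\frac{\bar q(g)}{p(g)}$. For any event $G$ of probability $1-w$,

$$
D\ge\mathbb E[U;G]+w\log w.\tag{2}
$$

Indeed, if $\nu\le\bar q$ is the subdensity of $g$ outside $G$, then $\int\nu\log(\bar q/p)\ge\int\nu\log(\nu/p)\ge w\log w$.

As in the meta-converse of Polyanskiy et al. [2010], we treat each decision region as a test between an expert and the prior. We need the following dimension-free estimates, which App. A proves. *Coordinates* always refer to an eigenbasis of the expert's covariance.

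**Lemma 1.** *Let $q$ be Gaussian, $K=\mathrm{KL}(q\|p)$ and $J=\mathrm{KL}(p\|q)$. Let $K^{(i)}$ be the contribution of coordinate $i$ to $K$. Assume that $q(A)\ge1-e^{-\rho^2/2}$.*

*(a) It holds that*

$$
(1-p(A))\frac{\rho^2}2-\log2\ \le\ J\ \le\ \frac e2\sum_i\big(e^{2K^{(i)}}-1\big)\ \le\ \frac e2\big(e^{2K}-1\big).
$$

*In particular, $K\ge\log\rho-\frac12+\frac12\log(1-p(A))$.*

*(b) Let $\kappa_\infty=\log(2/\sqrt{2\pi e})$. For every $\delta>0$, there are $\alpha,\rho_0>0$, independent of $q$ and $d$, such that $p(A)\le\alpha$ and $\rho\ge\rho_0$ imply*

$$
K+\log p(A)\ge\log\rho+\kappa_\infty-\delta.
$$

Let $\kappa_C$ be the infimum of

$$
F(\mu,a)=\frac1C\sum_{c=1}^C\Big(\frac{\mu_c^2}2-\log a_c\Big)-\frac12-\log C
$$

over all families of disjoint intervals $(\mu_c-a_c,\mu_c+a_c)\subset\mathbb R$. Our main result reduces the problem in every dimension to this one.

**Theorem 1.** *As $\varepsilon\to0$, uniformly in $C\ge2$ and $d\ge1$,*

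$$
\Delta_{C,d}(\varepsilon)=\tfrac12\log\big(2\log\tfrac1\varepsilon\big)+\kappa_C+o(1).\tag{3}
$$

*The same holds if the covariances must be diagonal. The constants satisfy*

$$
\kappa_2=-\log2,\qquad\kappa_\infty<\kappa_C<-\tfrac12\log3,\qquad\lim_{C\to\infty}\kappa_C=\kappa_\infty.\tag{4}
$$

*Consequently, the largest possible saving over two labels is*

$$
\lim_{\varepsilon\to0}\ \sup_{C,d}\ \big[\Delta_{2,d}(\varepsilon)-\Delta_{C,d}(\varepsilon)\big]=\frac12\log\frac{\pi e}8=0.0326\ldots
$$

(Proof) App. B proves (4). For (3), put $r=\sqrt{2\log(1/\varepsilon)}$. It suffices to consider sequences with $\varepsilon\to0$ and arbitrary $d$, along which $C$ is either fixed or tends to infinity. We pass to subsequences freely.

*Upper bound.* Given disjoint intervals, take $q_c=\mathcal N(\mu_c,a_c^2/r^2)\otimes\mathcal N(0,I_{d-1})$. The first coordinate is $\mu_c+a_cZ/r$ with $Z$ standard normal. The overlap is therefore at most $\Pr(|Z|>r)\le\varepsilon$. By (1),

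$$
D=\log r+F(\mu,a)+\frac1C\sum_c\frac{a_c^2}{2r^2}+H(c|g).
$$

For fixed $C$ and fixed intervals, the last two terms vanish, the second by Fano's inequality.

For $C\to\infty$, fix $T$ and cut $[-T,T]$ into $C$ intervals of equal normal mass. Each interval has a point at which the truncated normal density equals $1/(2Ca_c)$. Riemann summation gives

$$
F(\mu,a)\to\kappa_\infty-\log\Pr(|Z|\le T).\tag{5}
$$

Let $\hat c$ index the interval nearest to the first coordinate. The lengths differ by a factor of at most $e^{T^2/2}$, so

$$
|\hat c-c|\le\big(1+e^{T^2/2}|Z|/r\big)\,\mathbb 1\{|Z|>r\}.
$$

Thus $\mathbb E|\hat c-c|\to0$. Since $\hat c-c$ is an integer, $H(c|g)\le H(\hat c-c)\to0$. Finally, let $T\to\infty$.

*Lower bound for $C\to\infty$.* Define $\rho$ by $e^{-\rho^2/2}=\varepsilon\log(1/\varepsilon)$, so that $\rho\sim r$. Discard the labels with $q_c(A_c)<1-e^{-\rho^2/2}$. They form a fraction $w\le2/r^2$.

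Fix $\delta$ and take $\alpha$ from Lemma 1(b). Suppose that $n$ of the remaining labels have $p(A_c)\le\alpha$, and that their regions have total prior mass $u\le1$. The other $n'\le1/\alpha$ remaining labels have $1-p(A_c)\ge u$. We apply Lemma 1(b) and Jensen's inequality to the first group, and Lemma 1(a) to the second. Then (2) gives

$$
D\ge(1-w)\log\rho+\frac nC\Big(\kappa_\infty-\delta+\log\frac n{Cu}\Big)+\frac{n'}C\Big(\frac{\log u-1}2-\log C\Big)+w\log w.
$$

Here $n/C\to1$, and the total coefficient of $\log(1/u)$ is eventually positive. Hence $D\ge\log r+\kappa_\infty-\delta-o(1)$.

*Lower bound for fixed $C$.* We may assume that $D\le\log r+O(1)$, so that $\sum_cK_c\le C\log r+O(1)$. Every label has $q_c(A_c)\ge1-C\varepsilon$, so Lemma 1 applies with $\rho\sim r$.

Suppose that $u=1-\max_cp(A_c)\to0$. Apply Lemma 1(a) to the largest region and Lemma 1(b) to the others. This gives

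$$
\sum_cK_c\ge C\log r+\big(C-\tfrac32\big)\log(1/u)-O(1),
$$

which is a contradiction. Hence every $1-p(A_c)$ stays bounded away from zero. By Lemma 1(a), every expert has $J\gtrsim r^2$ and $K\ge\log r-O(1)$. The bound on the sum then forces $K=\log r+O(1)$.

Next, we show that each expert has exactly one thin direction. Write it as $\mathcal N(\mu,s)\otimes q''$, where the first coordinate makes the largest contribution $K'$ to $K$. The function $f(x)=(e^{2x}-1)/x$ has $(\log f)'\ge1$. Lemma 1(a) gives

$$
Kf(K)\asymp r^2\lesssim J\le\tfrac e2Kf(K'),
$$

so $K-K'=O(1)$. By Lemma 1(a) again, $q''$ contributes $O(1)$ to $J$. The first coordinate therefore satisfies

$$
\frac{1+\mu^2}s-1+\log s\gtrsim r^2,\qquad \frac{e^{s+\mu^2-1}}s=e^{2K'}=O(r^2).
$$

The second relation gives $s=O(\log r)$. Comparing the two then shows that $e^{\mu^2}/(1+\mu^2)$ is bounded. Hence $\mu=O(1)$ and $s\asymp r^{-2}$.

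Let $e_c$ be the thin unit direction of expert $c$, oriented so that $e_c\cdot e_1\ge0$. Write its mean and variance in this direction as $\mu_c$ and $a_c^2/r^2$. We may assume that all $\mu_c$, $a_c$ and $e_c\cdot e_{c'}$ converge, with positive limits for the $a_c$.

Fix $\theta\in(0,1)$ and consider the slabs $S_c=\{g:|e_c\cdot g-\mu_c|<\theta a_c\}$. On $S_c$, the thin coordinate eventually contributes a factor of at least $e^{-\theta^2r^2/2}$ to $q_c/p$. For the other coordinates,

$$
\mathbb E_p\big(\log(p''/q'')\big)_+\le\mathrm{KL}(p''\|q'')+1=O(1).
$$

They thus contribute a factor of at least $e^{-r}$ outside a set of prior mass $O(1/r)$. For $c\ne c'$, we obtain

$$
2Ce^{-r^2/2}\ge\int\min(q_c,q_{c'})\ge e^{-\theta^2r^2/2-r}\big(p(S_c\cap S_{c'})-O(1/r)\big).
$$

It follows that $p(S_c\cap S_{c'})\to0$.

A nondegenerate bivariate normal law gives positive mass to every open rectangle. Hence $e_c\cdot e_1\to1$ for all $c$, and so $e_c\cdot e_{c'}\to1$ for all pairs. The limiting intervals $(\mu_c-\theta a_c,\mu_c+\theta a_c)$ must then be disjoint. This holds for every $\theta<1$, and therefore for $\theta=1$. Since $K_c\ge\log r+\mu_c^2/2-\log a_c-\frac12$, Eq. (1) gives $D\ge\log r+\kappa_C-o(1)$. ∎

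Intuitively, an expert needs a region that extends $r$ standard deviations from its mean, but it fills only the middle of that region. Adding labels shrinks the expert and its region by the same factor, so the unfilled proportion remains. Each thin direction costs about $\log r$, and the best experts use only one. They are the "parallel pancakes" known from lower bounds for learning mixtures [Diakonikolas et al., 2017].

We now turn to fixed overlap, including the setting of Wolff et al. [2022], where the experts are isotropic and $d=2$. Let $b_k(\eta)$ be the log-volume of the centered ball of standard normal mass $1-\eta$ in $\mathbb R^k$, minus $\frac k2\log(2\pi e)$. Explicitly,

$$
b_1(\eta)=\log\frac{2\Phi^{-1}(1-\eta/2)}{\sqrt{2\pi e}},\qquad b_2(\eta)=\log\log\frac1\eta-1.
$$

Their derivatives are $-1/(2z\varphi(z))$, with $z=\Phi^{-1}(1-\eta/2)$, and $-1/(\eta\log(1/\eta))$. Both functions are therefore decreasing and convex on $(0,0.31]$.

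**Theorem 2.** *Fix $d$ and $\varepsilon\in(0,0.3)$. Let $\ell_k$ be the tangent line to $b_k$ at $\varepsilon$. Then*

$$
\liminf_{C\to\infty}\Delta_{C,d}(\varepsilon)\ge b_1(\varepsilon)-e^{\ell_1(0.3)},\qquad
\liminf_{C\to\infty}\Delta^{\rm iso}_{C,2}(\varepsilon)\ge b_2(\varepsilon)-e^{\ell_2(0.3)}.
$$

(Proof) Take $k=1$ for the first claim and $k=2$ for the second. We may assume that $D$ is bounded. The Donsker–Varadhan inequality gives $\mathbb E|g|^2\le4D+2d\log2=O(1)$.

Put $T=\log C$. Call a label *narrow* if $|m_c|\le T$ and the smallest eigenvalue $s$ of $\Sigma_c$ is at most $C^{-1/d}$. An expert with larger $s$ has density at most $\sqrt C$. The probability that the label is not narrow and is correctly classified is thus at most

$$
\Pr(|m_c|>T)+\Pr(|g|>T)+C^{-1/2}(2T)^d=o(1).\tag{6}
$$

Split each expert as $q'\otimes q''$, where $q'=\mathcal N(\mu,sI_k)$ contributes $K'$ to $K_c$. Split $g$ and $p$ accordingly. For a *slice* $\omega=(c,g'')$, let $A_\omega\subset\mathbb R^k$ be the section of $A_c$, and set

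$$
\eta=1-q'(A_\omega),\qquad u=\mathbb E[U\mid\omega],\qquad y=\mathbb E[e^{-U}\mathbb 1_{A_c}(g)\mid\omega].
$$

Then $\mathbb E\eta\le\varepsilon$ and $\mathbb Ey=\sum_cp(A_c)=1$. With $\tilde A=(A_\omega-\mu)/\sqrt s$, we have

$$
ye^u=e^{K'}p'(A_\omega)=\frac{e^{ks/2}}{(2\pi e)^{k/2}}\int_{\tilde A}e^{-\sqrt s\,\mu\cdot z-s|z|^2/2}\,dz.\tag{7}
$$

Let $G$ be the event that the label is narrow and $\eta\le0.3$, and put $w=1-\Pr(G)$. On $G$, the integrand in (7) is uniformly $1+o(1)$ for $|z|\le T$. This part of $\tilde A$ has normal mass at least $1-\eta-o(1)$. Centered balls have the least volume for a given normal mass, and $b_k$ lies above its tangent. Hence, uniformly on $G$,

$$
u\ge\ell_k(\eta)-\log y-o(1)\ge\ell_k(\eta)+1-y-o(1).
$$

By (6), the slices outside $G$ have $\eta>0.3$, apart from a set of probability $o(1)$. Since $\ell_k$ is affine and decreasing,

$$
\mathbb E[\ell_k(\eta);G]\ge b_k(\varepsilon)-w\,\ell_k(0.3)-o(1).
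$$

Now (2) yields $D\ge b_k(\varepsilon)-w\,\ell_k(0.3)-w+w\log w-o(1)$. Minimizing over $w$ completes the proof. ∎

Isotropic experts cannot confine themselves to one thin direction. In high dimension, their gap grows with the number of labels. Let $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$ and $\Psi(y)=\mathbb E(y+Z)_+=y\Phi(y)+\varphi(y)$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. If $C\to\infty$ and $d\to\infty$, at any relative rate, then*

$$
\Delta^{\rm iso}_{C,d}(\varepsilon)=\big(\Psi(z_\varepsilon)+o(1)\big)\sqrt V,\qquad V=\frac d2\big(1-C^{-4/d}\big)\asymp\min(d,\log C).
$$

*In particular, a bounded gap forces the overlap to tend to one.*

Here $V$ is the total dispersion of $d$ uses of a Gaussian channel with capacity $(\log C)/d$ [Hayashi, 2009, Polyanskiy et al., 2010]. The proof uses the random coding and threshold arguments of that literature.

(Proof) Put $t=V^{1/4}$. For an expert $\mathcal N(m,sI)$, define

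$$
x=|m|^2/d,\qquad\tau=s+x,\qquad I_0=\tfrac d2\log(\tau/s).
$$

Given this expert, $U$ has mean $K-\log C$ and variance $v$, where

$$
K=I_0+\tfrac d2(\tau-1-\log\tau),\qquad v=\tfrac d2\big[x(2-x)+(\tau-1)^2\big],\qquad x=\tau\big(1-e^{-2I_0/d}\big).\tag{8}
$$

Rotate $m$ onto the diagonal. Then $U$ is a constant plus a sum of $d$ i.i.d. quadratic polynomials in standard normal variables. Their standardized third absolute moments are uniformly bounded. By the Berry–Esseen theorem, $U$ is asymptotically normal, uniformly over experts with $v>0$.

Call an expert *regular* if $|\tau-1|\le2\zeta$, where $d\zeta^2=V^{3/4}$. Note that $\zeta\to0$. For regular experts, $K=I_0+O(V^{3/4})$. Eq. (8) and the concavity of $z\mapsto1-e^{-z}$ then give

$$
K\sim\log C\ \Rightarrow\ v\sim V,\qquad\quad K\le(1+o(1))\log C\ \Rightarrow\ v=O(V).\tag{9}
$$

*Upper bound.* Fix $y>z_\varepsilon$ and define $s$ by $\frac d2\log(1/s)=\log C+y\sqrt V$. Draw the means independently from $\mathcal N(0,(1-s)I)$, conditioned on

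$$
\big||m|^2/(1-s)-d\big|\le\delta\sqrt d.
$$

Let $\delta\to0$ so slowly that this event has probability at least $e^{-t/2}$. Without conditioning, the expected density of an expert is $p$. With conditioning, it is at most $e^{t/2}p$.

Since $d(1-s)^2=O(V)$, all these experts are regular and have $K=\log C+(y+o(1))\sqrt V$. Thus $U/\sqrt V\to\mathcal N(y,1)$ with bounded second moments, uniformly over the possible means.

Let $R=\sum_{c'\ne c}q_{c'}(g)/(Cp(g))$. Averaging also over the means, we have $\mathbb ER\le e^{t/2}$. Some choice of means therefore has both $\Pr(R\ge e^t)\to0$ and $\mathbb E\log(1+R)=o(\sqrt V)$. A classification error requires $R\ge e^U$, so the overlap is at most $1-\Phi(y)+o(1)<\varepsilon$. Moreover,

$$
D=\mathbb E\log(e^U+R)\le\mathbb EU_++\mathbb E\log(1+R)=(\Psi(y)+o(1))\sqrt V.
$$

Now let $y\downarrow z_\varepsilon$.

*Lower bound.* We may assume that $D=O(\sqrt V)$. The set $E=\{g:\,||g|^2/d-1|\ge\zeta\}$ has $p(E)\le2e^{-d\zeta^2/8}$. By data processing,

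$$
\bar q(E)\le\frac{D+\log2}{\log(1/p(E))}\to0.
$$

Under any expert, $|g|^2/d$ has mean $\tau$ and variance at most $2\tau^2/d$. By Chebyshev's inequality, every irregular expert gives $E$ mass $1-O(V^{-3/4})$. Hence only a fraction $o(1)$ of the experts are irregular.

Put $\lambda=\Phi(z_\varepsilon)/\varphi(z_\varepsilon)$. Since $\Phi/\varphi$ increases, $\Psi-\lambda\Phi$ attains its minimum $M$ at $z_\varepsilon$. Its limit at $-\infty$ is zero, so $M<0$. We claim that, uniformly over regular experts,

$$
\mathbb E[U_+\mid c]/\sqrt V-\lambda\Pr(U\ge-t\mid c)\ge M-o(1).\tag{10}
$$

To check this, take a sequence with $(K-\log C)/\sqrt V\to y\in[-\infty,\infty]$.

- If $y=\infty$, the left side diverges by Jensen's inequality.
- If $y=-\infty$, the probability vanishes by (9) and Chebyshev's inequality.
- If $y$ is finite, the left side tends to $\Psi(y)-\lambda\Phi(y)$ by (9) and asymptotic normality.

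For irregular experts, the left side is at least $-\lambda$.

The negative part of $\log(\bar q/p)$ has expectation at most one, so $D\ge\mathbb EU_+-1$. As in Verdú and Han [1994], the identity $\sum_cp(A_c)=1$ gives $\Pr(U\ge-t)\ge1-\varepsilon-e^{-t}$. Averaging (10) over labels, we conclude that

$$
D/\sqrt V\ge M+\lambda(1-\varepsilon)-o(1)=\Psi(z_\varepsilon)-o(1).\qquad∎
$$

## 3 Examples

We evaluate the bounds at moderate overlap. For two labels and $\varepsilon<\frac12$, shrink $k$ coordinates to variance $s=k/(k+z_\varepsilon^2)$, and place the means at $\pm z_\varepsilon\sqrt s$ in the first of them. The overlap is $\varepsilon$. With $h$ the binary entropy, Eq. (1) and Fano's inequality give

$$
D\le\frac k2\log\Big(1+\frac{z_\varepsilon^2}k\Big)-\log2+h(\varepsilon).\tag{11}
$$

Table 1 compares (11) with Theorem 2.

| Overlap | Any covariance, $C=2$ | Any covariance, $C\to\infty$ | Isotropic, $d=2$, $C=2$ | Isotropic, $d=2$, $C\to\infty$ |
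|---|---|---|---|---|
| $10^{-2}$ | $\le0.292$ | $\ge0.194$ | $\le0.673$ | $\ge0.524$ |
| $10^{-3}$ | $\le0.493$ | $\ge0.465$ | $\le1.069$ | $\ge0.932$ |
| $10^{-4}$ | $\le0.657$ | $\ge0.632$ | $\le1.377$ | $\ge1.220$ |

Table 1: **Bounds on the smallest gap, in nats.** The latent dimension is fixed as $C\to\infty$.

For planar isotropic experts with one percent overlap, more than three quarters of the two-label gap remains as $C\to\infty$. In high dimension, two labels are much easier than many. Eq. (11) with $k=d$ stays below $z_\varepsilon^2/2$, whereas the gap in Theorem 3 diverges.

## 4 Conclusion

Gaussian label experts cannot have small overlap and also fit a Gaussian prior, and adding labels does not resolve this conflict. The covariance family matters more than the number of labels. Diagonal experts attain the optimal doubly logarithmic gap, while isotropic experts can lose arbitrarily much at fixed overlap.

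Our results concern equiprobable labels and the best attainable gap; they do not describe training dynamics. App. C shows that many labels with freely rotated covariances can close the gap at an overlap of $0.48$. The smallest overlap at which this is possible remains open.

## A Proof of Lemma 1

*Part (a).* The first inequality is data processing for the event $A$. For the second, consider one coordinate $\mathcal N(\mu,s)$. The convex function $(e^s-1)/s$ lies above its tangent $e-2+s$ at $s=1$. Therefore

$$
e\big(e^{2K^{(i)}}-1\big)=\frac{e^{s+\mu^2}}s-e\ \ge\ \frac{1+\mu^2}s+s-2\ \ge\ \frac{1+\mu^2}s-1+\log s.
$$

The right side is twice the coordinate's contribution to $J$. The third inequality is the superadditivity of $e^{2x}-1$. The final claim follows from $\log2<e/2$.

*Part (b).* Define

$$
\beta_\rho(q)=\inf\{p(A):q(A)\ge1-e^{-\rho^2/2}\},\qquad B_\rho(q)=e^K\beta_\rho(q).
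$$

Both are nondecreasing in $\rho$, and both equal one for an empty block of coordinates. We first establish three estimates.

*Products.* If $\rho^2\ge\rho_1^2+\rho_2^2$, then

$$
\beta_\rho(q'\otimes q'')\ge\beta_{\rho_1}(q')\,\beta_{\rho_2}(q''),\tag{12}
$$

and likewise for $B$. Indeed, take an admissible $A$. By Markov's inequality, its sections of $q'$-mass at least $1-e^{-\rho_1^2/2}$ occur with $q''$-probability at least $1-e^{-\rho_2^2/2}$. Fubini's theorem gives (12).

*Arbitrary blocks.* Under $q=\bigotimes_i\mathcal N(\mu_i,s_i)$, the variable $W=K-\log(q/p)$ is a centered polynomial of degree at most two, with variance

$$
v=\sum_i\big[(1-s_i)^2/2+s_i\mu_i^2\big].
$$

Gaussian hypercontractivity gives $\mathbb EW^4\le81v^2$ [Janson, 1997, Ch. 5]. Hölder's inequality then gives $\mathbb EW_+\ge\sqrt v/18$. By the Paley–Zygmund inequality, $\Pr(W\ge c_0\sqrt v)\ge c_0$ for an absolute constant $c_0>0$.

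We have $e^Kp(A)=\mathbb E_q[e^W;A]$ and $e^W\ge1+W$. With $\eta=e^{-\rho^2/2}$, it follows that

$$
B_\rho(q)\ge\max\big\{(c_0-\eta)e^{c_0\sqrt v},\ 1-\eta-\sqrt{v\eta}\big\}\ge1-o(1)\tag{13}
$$

as $\rho\to\infty$, uniformly over all Gaussians.

*One coordinate.* Let $q=\mathcal N(\mu,s)$, where $\mu\le0$ without loss of generality. Suppose that $q(A)\ge1-e^{-R^2/2}$. The set $\tilde A=(A-\mu)/\sqrt s$ covers $[-R,R]$ up to Lebesgue measure $e^{-R^2/2}/\varphi(R)<3$. As in (7),

$$
e^Kp(A)\ge\frac1{\sqrt{2\pi e}}\int_{\tilde A}e^{|\mu|\sqrt s\,z-sz^2/2}\,dz.\tag{14}
$$

Restrict the integral to $\tilde A\cap(-\tilde A)\cap[-R,R]$ and use $\cosh\ge1$. This gives

$$
B_R(q)\ge e^{\kappa_\infty}(R-3)\,e^{-sR^2/2}.\tag{15}
$$

Now suppose that (b) fails. Then there is a sequence with

$$
\rho\to\infty,\qquad\beta_\rho(q)\to0,\qquad B_\rho(q)\le e^{\kappa_\infty-\delta}\rho.
$$

By (13), $v=O(\log^2\rho)$.

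Call a coordinate *thin* if $s_i\le\rho^{-3/4}$. By (15), a thin coordinate has $B_{\rho^{3/8}}\gtrsim\rho^{3/8}$. Three thin coordinates would give $B_\rho(q)\gtrsim\rho^{9/8}$ by (12) and (13). Hence there are at most two.

Each coordinate contributes at most $((1-s_i)^2+\mu_i^2)/(2s_i)$ to $J$. The block of non-thin coordinates thus has $J\le\rho^{3/2}v=o(\rho^2)$. Put $R=\rho/2$. By part (a), this block has $\beta_R\to1$. By (12), some thin coordinate $q'=\mathcal N(\mu,s)$ must then have $\beta_R(q')\to0$. On the other hand, the covering property above gives

$$
\beta_R(q')\ge\Phi(\mu+\sqrt sR)-\Phi(\mu-\sqrt sR)-3\sqrt s.
$$

Put $\rho'=\sqrt{\rho^2-\rho}$. Along a subsequence, one of two cases occurs.

- $\sqrt sR\to0$. Then (15) gives $B_{\rho'}(q')\ge(1-o(1))e^{\kappa_\infty}\rho$.
- $\sqrt sR$ stays bounded away from zero and $|\mu|-\sqrt sR\to\infty$. On $[R/2,R]$, the exponent in (14) is then at least $|\mu|\sqrt sR/4\to\infty$. Hence $B_{\rho'}(q')/\rho\ge B_R(q')/\rho\to\infty$.

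Finally, apply (12) with $\rho_1=\rho'$ and $\rho_2=\sqrt\rho$, and use (13) for the remaining coordinates. This gives $B_\rho(q)\ge(1-o(1))B_{\rho'}(q')$, which is a contradiction in both cases. ∎

## B The constants in Theorem 1

Optimizing over a common rescaling of the intervals gives

$$
\kappa_C=\inf\Big[\frac12\log\Big(\frac1C\sum_c\mu_c^2\Big)-\frac1C\sum_c\log a_c-\log C\Big].
$$

The choice $\mu_c=2c-C-1$ and $a_c=1$ shows that $\kappa_C\le\frac12\log\frac{1-C^{-2}}3$. For $C=2$, equality holds because $\frac12(\mu_1^2+\mu_2^2)\ge\frac14(a_1+a_2)^2\ge a_1a_2$. Hence $\kappa_2=-\log2>\kappa_\infty$. Eq. (5) gives $\limsup_C\kappa_C\le\kappa_\infty$. It remains to prove $\kappa_C>\kappa_\infty$ for $C\ge3$.

Order the intervals. Put $t_c=\Phi^{-1}(c/C)$ and $w_c=C\varphi(t_c)$, so that $w_0=w_C=0$. Add the nonpositive terms $w_c(a_c+a_{c+1}+\mu_c-\mu_{c+1})/C$, for $1\le c<C$, to $F$. Minimizing without the disjointness constraints gives

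$$
\kappa_C\ge\frac12-\log C+\frac1C\sum_c\Big[\log(w_{c-1}+w_c)-\frac{(w_{c-1}-w_c)^2}2\Big].
$$

Let $X_c$ be a standard normal variable conditioned on $[t_{c-1},t_c]$, and let $T_c=\frac12(\varphi(t_{c-1})+\varphi(t_c))$. Since $\mathbb EX_c=w_{c-1}-w_c$, the bound becomes

$$
\kappa_C\ge\kappa_\infty+\frac1C\sum_cR_c,\qquad R_c=\log T_c-\mathbb E\log\varphi(X_c)+\tfrac12\operatorname{Var}X_c.
$$

*Outer cells.* Put $t=t_{C-1}\ge\Phi^{-1}(2/3)$. The identity $\mathbb EX_C^2=1+t\,\mathbb EX_C$ gives

$$
R_1=R_C=1-\log2-\tfrac12(\mathbb EX_C-t)^2.
$$

The normal mean excess $\mathbb EX_C-t$ decreases in $t$ and is below $0.661$ at $t=\Phi^{-1}(2/3)$. Hence $R_1+R_C>0.176$.

*Inner cells.* The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, with $\mathcal I''=-1/\mathcal I$. Its minimum on $[\frac{c-1}C,\frac cC]$ is attained at an endpoint $j/C$ farthest from $\frac12$. Different inner cells yield different $j\in\{1,\dots,C-1\}$. Jensen's inequality and the error bound for the trapezoidal rule give

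$$
\mathbb E\log\varphi(X_c)\le\log\Big(T_c+\frac1{12C^2\,\mathcal I(j/C)}\Big),\qquad\text{so}\qquad R_c\ge-\frac1{12C^2\,\mathcal I(j/C)^2}.
$$

For independent standard normal $Z_1,Z_2$,

$$
4\Phi(x)(1-\Phi(x))=\Pr\big(\max_i|Z_i|>|x|\big)\le\Pr(Z_1^2+Z_2^2>x^2)=e^{-x^2/2}.
$$

That is, $\mathcal I(u)\ge\sqrt{8/\pi}\,u(1-u)$. Using $j(C-j)\ge C-1$, we obtain

$$
\sum_{c=2}^{C-1}R_c\ge-\frac\pi{96}\sum_{j=1}^{C-1}\Big(\frac1j+\frac1{C-j}\Big)^2\ge-\frac\pi{96}\Big(\frac{\pi^2}3+2\Big)>-0.174.
$$

Therefore $\sum_cR_c>0$. ∎

## C Many labels can close the gap at large overlap

For fixed $C$ and $d$, we have $\Delta_{C,d}(\varepsilon)>0$ whenever $\varepsilon<1-1/C$. Indeed, Eq. (1) confines experts of bounded gap to a compact set, so the infimum is attained. Distinct Gaussian densities are linearly independent, so $D=0$ would force every expert to equal the prior. This positivity is not uniform in $C$.

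**Proposition 1.** *For every $d\ge2$, $\lim_{C\to\infty}\Delta_{C,d}(0.48)=0$.*

(Proof) It suffices to treat $d=2$, since further coordinates can follow the prior. We first approximate the uniform density on a unit square $Q$ with $N$ experts.

Let $L=5/2$ and let $\varphi_2$ be the planar standard normal density. By Poisson summation,

$$
\Theta(x):=L^2\sum_{j\in\mathbb Z^2}\varphi_2(x-Lj)=\sum_{\xi\in(2\pi/L)\mathbb Z^2}e^{-|\xi|^2/2}\cos(\xi\cdot x).
$$

With $w_\xi=e^{-|\xi|^2/2}/\Theta(0)$, this gives a decomposition into nonnegative terms:

$$
1=\frac{\Theta(x)}{\Theta(0)}+\sum_{\xi\ne0}w_\xi\big(1-\cos(\xi\cdot x)\big).\tag{16}
$$

Put $n=\lfloor\sqrt{N/\Theta(0)}\rfloor$ and $\sigma=1/(Ln)$. Divide $Q$ into $n^2$ equal square cells, and measure positions from one cell center. Place an expert with covariance $\sigma^2I$ at every cell center. These experts contribute $\mathbb 1_Q(g)\,\Theta(g/\sigma)/\Theta(0)$ to $\bar q$, up to $o(1)$ in $L^2$. Assigning each cell to its expert gives an overall accuracy that tends to

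$$
\frac{(2\Phi(5/4)-1)^2}{\Theta(0)}=\frac{0.6220\ldots}{1.1772\ldots}>0.528.
$$

Choose the other $N-n^2$ experts independently as follows. Draw $\xi\ne0$ with probability proportional to $w_\xi$. Draw the mean from the density $\mathbb 1_Q(g)(1-\cos(\xi\cdot g/\sigma))$. Use standard deviation $N^{-2/3}$ along $\xi$ and $N^{-1/6}$ across it.

For each fixed $\xi$, smoothing with this covariance changes the density of the mean by $o(1)$ in $L^2$. This is because $N^{-2/3}/\sigma\to0$ and the boundary layer of $Q$ has vanishing width. Dominated convergence extends this to the sum over $\xi$. Each of these experts has squared $L^2$ norm $O(N^{5/6})$, so the integrated variance of their average is $O(N^{-1/6})$. By (16), some choice of experts has $\|\bar q-\mathbb 1_Q\|_2\to0$.

Finally, fix $\delta>0$. Choose a probability density $\tilde p$ with $\chi^2(\tilde p\|p)\le\delta$ that is constant on each of finitely many disjoint squares and zero elsewhere. Allocate the labels to the squares in proportion to their masses, and apply the rescaled construction in each square. The means stay bounded and the covariances vanish, so $\bar q\to\tilde p$ also in $L^2(1/p)$. Hence $D\le\chi^2(\bar q\|p)\le\delta+o(1)$, while the overlap is eventually below $0.48$. ∎
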